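# A Characterization of the Priors with Closed-Form Scores, with Application to Learning Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all prior densities for multinomial parameters whose marginal likelihood has a closed form. They are the finite linear combinations of Dirichlet-tree kernels. If the marginal likelihood is a single product of Gamma functions of counts, the prior is a Dirichlet tree. Parameter independence, which is usually assumed in order to score belief networks in closed form, is thus a consequence of that goal.

## 1 Introduction

Bayesian methods for learning belief networks rank a structure by the probability it assigns to the database [CH92, HGC95]. This probability, the *score*, is an integral over the parameters, and a search must evaluate it many times. The standard metrics obtain it in closed form by assuming complete cases, Dirichlet priors, and independence of the parameters across nodes (global independence) and across the parent instances of each node (local independence) [SL90].

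Geiger and Heckerman [GH95, GH97] proved that the Dirichlet assumption follows from the independence assumptions when equivalent networks share a prior. They also identified the cost: one equivalent sample size must express the user's confidence about the whole domain. As a remedy they proposed priors defined by an imaginary database with incomplete cases. Later characterizations need less regularity or fewer independence statements [BW09, MW16], but they too start from independence.

Independence, however, was adopted largely to make the integral computable. The question behind these results is whether some richer family of priors, with dependent parameters if necessary, can also be scored in closed form.

We answer this question without assuming any independence. In statistical terms, we find all densities on a product of simplices whose mixed moments are finite sums of products of Gamma functions, exponentials and rational functions. One construction is well known: arrange the states in a tree and give each branching an independent Dirichlet prior [De91, Mi99]. Another is to form finite linear combinations. We prove that there is nothing else. We also prove that no density scores incomplete cases in closed form unless the reported events are nested. That nested events suffice is known [DJK87].

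The closest earlier results are of two kinds. The first derives the Dirichlet from predictive probabilities that are linear in the counts, or that depend only on one count and the total [DY79, Za82]. Our theorem covers arbitrary rational functions of all the counts. The second describes the models whose maximum likelihood estimate is rational [Hu14, DMS21]. Connections between such models, difference equations and Gamma products appear in [LS91, SS19]. Those works start from an integrand or a system of differential equations, whereas here the prior is an unknown measure.

Section 2 states the results, Section 3 applies them to learning, and Section 4 describes their limits. The main proofs are in the appendix.

## 2 Background and Technical Summary

Let $\Omega$ be a finite set of *cells*, partitioned into *blocks* $\Omega_1,\ldots,\Omega_q$ of at least two cells each. Write $u(A)=\sum_{i\in A}u_i$ and $\theta^u=\prod_i\theta_i^{u_i}$, and let $e_i$ be the $i$th unit vector. Let $\Theta$ be the set of positive vectors with $\theta(\Omega_b)=1$ for every $b$. A *prior* is a probability measure $\mu$ on $\Theta$, and its score is

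$$m(u)=\int\theta^u\,d\mu(\theta),\qquad u\in\mathbb N^\Omega. \tag{1}$$

The prior is *nondegenerate* if it gives probability zero to every proper algebraic subset of $\Theta$. Every prior with a pdf is nondegenerate.

A *term* is an expression

$$t(u)=R(u)\,\lambda^u\prod_j\Gamma(\ell_j(u)+a_j)^{\pm1}. \tag{2}$$

Here $R$ is a nonzero rational function, the $\lambda_i\neq0$ and the $a_j$ are complex numbers, and the $\ell_j$ are linear forms with integer coefficients. To avoid the poles of $\Gamma$, we require $a_j\notin\mathbb Z$ when $\ell_j$ has a negative coefficient. "For almost all $u$" means for all $u\in\mathbb N^\Omega$ outside the zero set of some nonzero polynomial.

Following the usage of [PWZ96], a score has a *closed form* if it equals a fixed finite sum of terms for almost all $u$. It has a *product form* if one term suffices, with $R$ constant and each $\ell_j$ of the form $u(A)$ for some $A\subseteq\Omega$. The metrics of [CH92, HGC95] have product form.

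Two sets *cross* if they intersect and neither contains the other. A *tree* is a family $T$ of nonempty subsets of blocks that contains all singletons and all blocks, and in which no two members cross. Each member $C$ other than a block has a parent $\bar C$, the smallest member strictly containing it, and a branch probability $\beta_C=\theta(C)/\theta(\bar C)$.

A prior is a *Dirichlet tree* if, for some tree, the vectors of branch probabilities belonging to the different parents are mutually independent and Dirichlet. In particular, its blocks are independent. A *tree kernel* is a function

$$\prod_{A\in T}\theta(A)^{s_A},\qquad s_A\in\mathbb C. \tag{3}$$

The following computation is standard [De91, Mi99].

**Lemma 1** *Let $\alpha_C=|C|+\sum_{D\in T,\,D\subseteq C}s_D$. In terms of the branch probabilities, the density in Eq. 3 becomes $\prod_C\beta_C^{\alpha_C-1}$. When all $u(C)+\alpha_C$ have positive real part, its integral against $\theta^u$ is*

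$$\prod_{\text{parents }A}\ \frac{\prod_{\bar C=A}\Gamma(u(C)+\alpha_C)}{\Gamma\big(u(A)+\sum_{\bar C=A}\alpha_C\big)}. \tag{4}$$

**Proof:** Each $\theta(A)$ is the product of the $\beta_C$ with $C\supseteq A$. The Jacobian is $\prod\theta(A)^{k_A-1}$ over the parents, where $k_A$ is the number of children of $A$. Collect exponents and apply the Dirichlet integral. □

Our main result is the converse.

**Theorem 2** *Let $\mu$ be a nondegenerate prior.*

*(a) Its score has a closed form if and only if $\mu$ has a pdf that is a finite linear combination of tree kernels.*

*(b) Its score has a product form if and only if $\mu$ is a Dirichlet tree.*

The kernels in (a) may belong to different trees, and the coefficients need not be positive. The same conclusion follows from a hypothesis that does not mention Gamma functions.

**Corollary 3** *Let $\mu$ be nondegenerate. Suppose each predictive probability $m(u+e_i)/m(u)$ is a ratio of polynomials whose denominator does not vanish on $\mathbb N^\Omega$. Then $\mu$ has a pdf that is a finite linear combination of tree kernels.*

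The proof rests on a functional equation. Because the parameters of a block sum to one, every score satisfies

$$m(u)=\sum_{i\in\Omega_b}m(u+e_i),\qquad 1\le b\le q. \tag{5}$$

We first show that each term of a closed form satisfies Eq. 5 separately. We then let $u$ be complex and examine the poles of the terms that matter for large samples. The equation forces the poles onto hyperplanes $u(A)=c$, and it forbids a joint pole for two crossing sets. A partial fraction expansion produces the trees, and Stirling's formula recovers the pdf.

A related argument applies to smaller models and to incomplete cases. Let $q=1$, and let $\mathcal E$ be a family of nonempty subsets of $\Omega$ that contains the singletons. If $u_A$ cases report only that their outcome lies in $A$, and the reporting mechanism is ignorable, the score is

$$m_{\mathcal E}(u)=\int\prod_{A\in\mathcal E}\theta(A)^{u_A}\,d\mu(\theta).$$

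**Theorem 4** *Let $\mu$ be a prior, possibly degenerate, whose support has an irreducible complex Zariski closure $\mathcal M$. Suppose $m_{\mathcal E}$ has a closed form. Then for generic $v$, the function $\sum_Av_A\log\theta(A)$ has exactly one critical point among the smooth points of $\mathcal M$ where no $\theta(A)$ with $A\in\mathcal E$ vanishes. This point is a rational function of $v$.*

For complete cases, the conclusion says that $\mathcal M$ has *maximum likelihood degree* one [Hu14].

## 3 Implications For Learning

Theorem 2 applies to networks in three settings.

First, consider a complete network and observational data. There is one block, whose cells are the joint states. Theorem 2 lists all pdfs with which this network can be scored in closed form.

Second, consider any causal network and a metric that accepts experimental cases [CY99]. The cells are the triples (node, parent instance, state), with one block for each node and parent instance. An experiment that sets all variables but one increments a single count, so every array of counts can occur. By Theorem 2(b), a product-form score forces global independence, local independence, and a Dirichlet tree in every block. By Theorem 2(a), the only dependence compatible with a closed form is that created by a finite linear combination.

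Third, consider any structure, observational data, and a globally independent prior. The score is then a product of node scores, and the counts of any one node are unrestricted. Theorem 2 applies to each node score, and a product form forces local independence.

We can now obtain the Dirichlet conclusion of [GH95] with closed-form scoring in place of independence. Let $\theta_{ij}$ be the joint probabilities of two discrete variables $X$ and $Y$.

**Corollary 5** *Suppose one nondegenerate prior on $\{\theta_{ij}\}$ is used for both causal networks $X\to Y$ and $Y\to X$. If both scores, with experimental cases allowed, have product form, then the prior is Dirichlet. If both have closed form, its pdf is a finite linear combination of functions $\prod\theta_{ij}^{\alpha_{ij}-1}$.*

**Proof:** Apply Theorem 2 to $X\to Y$ and change variables to $\{\theta_{ij}\}$. The pdf is a combination of kernels whose sets are subsets of a row or unions of rows. The other network gives a second expression, using columns.

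Group the kernels by their exponents on proper subsets, modulo integers. Different groups acquire different multipliers under continuation around the hyperplanes $\theta(A)=0$, so they are linearly independent over the rational functions. The two expressions therefore agree group by group.

The only proper sets of both the row type and the column type are singletons. Hence each group has branching or poles only where some $\theta_{ij}=0$, which gives the stated form. If each expression is a single kernel, their exponents must coincide, and only the singleton exponents survive. □

Theorem 2 also shows how far one can depart from a single equivalent sample size. A product form allows one confidence level at each branching of one tree. In a two-way table, a user may attach extra exponents to the row sums or to the column sums, but not to both, because a row crosses a column.

The equivalent database of [GH95] can express both, through imaginary cases that miss $X$ and others that miss $Y$. Each fixed database gives a finite mixture of Dirichlet distributions. The next result shows that no closed form covers all such databases, whichever pdf one starts from.

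**Corollary 6** *A nondegenerate prior for which $m_{\mathcal E}$ has a closed form exists if and only if no two members of $\mathcal E$ cross.*

**Proof:** If no two members cross, a Dirichlet prior works by Lemma 1.

Conversely, Theorem 4 shows that the maximizer of $\sum v_A\log\theta(A)$ over $\Theta$ is rational for generic positive $v$. By the implicit function theorem, the maximizer is analytic wherever the singleton weights are positive and the other weights are nonnegative. A rational function that extends analytically to a point is regular there, so the maximizer is rational along every line in this region.

Suppose $A$ and $B$ cross. Put $v_A=v_B=a$, and give the other non-singletons weight zero. Choose positive singleton weights that total 1 on each of $A\setminus B$, $A\cap B$ and $B\setminus A$. The conditional probabilities $x,y,z$ of these three sets, given $A\cup B$, then maximize $xyz(x+y)^a(y+z)^a$. By symmetry $x=z$, and differentiation gives

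$$(3+2a)x^2-(4+a)x+1=0.$$

The discriminant $a^2+4$ is not the square of a rational function, a contradiction. □

Several familiar models admit no closed form under any pdf on their parameters. Such a pdf induces a prior whose support is Zariski dense in the model, so Theorem 4 applies.

- An undirected graphical model has a rational maximum likelihood estimate only if it is decomposable [GMS06, Theorem 4.4]. Together with the hyper Dirichlet construction [DL93], this shows that it has a closed-form score for some pdf if and only if it is decomposable.
- The network with a hidden binary root and two ternary children has maximum likelihood degree 10 [HRS14], so it has no closed-form score.
- The network with a hidden binary root and three binary children has full dimension, so Theorem 2 applies. It omits an open set of distributions, because the product of its three pairwise covariances is nonnegative. A nonzero combination of tree kernels is analytic and cannot vanish on an open set, so there is again no closed form. The same argument excludes every full-dimensional network that omits an open set.

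## 4 Discussion

Theorem 2 is a complete classification for nondegenerate priors. For degenerate priors we have only the necessary condition of Theorem 4. In particular, we have not classified the priors of an incomplete structure when the data are purely observational and global independence is not assumed.

Degenerate priors include constructions of a different kind. With four cells and $n_i=2u_i+u_4+1$, the function

$$4^{-u(\Omega)}\,\frac{\Gamma(n_1)\Gamma(n_2)\Gamma(n_3)}{\Gamma\big(\frac{n_2+n_3}{2}\big)\Gamma\big(\frac{n_1+n_3+1}{2}\big)\Gamma\big(\frac{n_1+n_2+1}{2}\big)}$$

satisfies Eq. 5. It is proportional to the score of a prior on the surface $\theta_4^2=4\theta_1\theta_2\theta_3$, and it comes from edge-reinforced random walk on a triangle [DR06].

Finally, our results concern formulas and are not complexity bounds. They do not exclude priors that can be scored efficiently by quadrature, by recursion, or with other special functions.

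## Appendix: Proof

Lemma 1 gives the "if" parts of Theorem 2, since it applies whenever all the $u_i$ are large. We prove the converses.

### Separating the Terms

By Gauss's multiplication formula, we may assume that each form in a term has coprime coefficients. By the reflection formula, $\Gamma(-\ell+a)$ with $a\notin\mathbb Z$ agrees at integer points with a constant times $(-1)^\ell/\Gamma(\ell+1-a)$. Also, $\Gamma(\ell+a)/\Gamma(\ell+b)$ is rational when $a-b\in\mathbb Z$. Hence every term agrees, for almost all $u$, with a *normal form*

$$R(u)\lambda^u\prod_{\ell\in L}G_\ell(\ell(u)),\qquad G_\ell(x)=\frac{\prod_j\Gamma(x+a_j)}{\prod_k\Gamma(x+b_k)}. \tag{6}$$

Here the forms are pairwise nonproportional, and each has coprime coefficients, at least one of them positive. No $G_\ell$ is an empty product, and within $G_\ell$ no $a_j-b_k$ is an integer. A form with coefficients of both signs may be exchanged for its negative. Let $d_\ell$ be the number of factors in the numerator of $G_\ell$ minus the number in its denominator, and let $s_\ell=\sum a_j-\sum b_k$.

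We regard Eq. 6 as a meromorphic function on $\mathbb C^\Omega$. Its *shift ratios* $t(u+e_i)/t(u)$ are rational. If they all equal 1, the function is constant. Indeed, its zeros and poles are then periodic. But $R$ contributes finitely many hypersurfaces, and each $G_\ell$ contributes progressions of hyperplanes that are infinite in one direction only. So $L$ is empty, $R$ is constant and every $\lambda_i=1$.

In the next two lemmas, $m$ is the moment function of any probability measure on $(0,1]^\Omega$, and $m=t_1+\cdots+t_n$ is a closed form with as few terms as possible.

**Lemma 7** *The $t_j$ are linearly independent over the rational functions. For almost all $u$, each equals a finite sum $\sum_kR_k(u)m(u+k)$ with $k\in\mathbb N^\Omega$ and $R_k$ rational.*

**Proof:** Let $g=\sum R_it_i$ with $R_j\ne0$, and suppose $R_i\neq0$ for some $i\ne j$. Then $R_it_i$ and $R_jt_j$ have different shift ratios in some coordinate direction $e$. Otherwise their quotient would be constant, and $t_i+t_j$ would be one term or zero, contrary to minimality.

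Let $\rho$ be that shift ratio of $R_it_i$. The combination $g(u+e)-\rho(u)g(u)$ retains $t_j$ and loses $t_i$. Repeating this step expresses $t_j$ through shifts of $g$. Thus $g\neq0$, and the choice $g=m$ gives the second claim. □

The hyperplanes $\ell=0$ of all the terms cut the positive orthant into open *chambers*. On a chamber, choose the signs so that all forms are positive. Call $v$ in the chamber *regular* if it is not a zero of the leading homogeneous part of any of the finitely many polynomials used so far, namely the numerators, the denominators and the polynomials implicit in "almost all." Stirling's formula gives

$$\log|t(Nv)|=\delta(v)(N\log N-N)+N\psi(v)+O(\log N), \tag{7}$$

where

$$\delta=\sum_\ell d_\ell\,\ell,\qquad \psi(v)=\sum_iv_i\log|\lambda_i|+\sum_\ell d_\ell\,\ell(v)\log\ell(v).$$

The estimate is locally uniform in regular $v$ with $Nv$ integral. When $\delta\equiv0$, the function $\psi$ is homogeneous of degree one and

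$$\exp\partial_i\psi(v)=|\lambda_i|\prod_\ell\ell(v)^{d_\ell\ell(e_i)}. \tag{8}$$

Let $\Phi(v)$ be the maximum of $\sum v_i\log\theta_i$ over the support of the measure.

**Lemma 8** *On each chamber, every term has either $\delta<0$ or $\delta\equiv0$. Moreover, $\Phi$ is the maximum of the functions $\psi$ of the terms with $\delta\equiv0$.*

**Proof:** For regular integral $v$ we have $N^{-1}\log m(Nv)\to\Phi(v)$. Since $m(u+k)\le m(u)$, Lemma 7 gives $|t_j(Nv)|\le N^{O(1)}m(Nv)$. Hence $\delta(v)\le0$, and $\psi(v)\le\Phi(v)$ if $\delta\equiv0$. Homogeneity and continuity extend these inequalities to the chamber. A nonzero linear form that is nonpositive on an open set is negative there. Finally, $m\le\sum|t_j|$ gives $\Phi\le\max\psi$. □

Now let $m$ be a score. By linear independence, each of its terms $t$ satisfies Eq. 5. Put

$$m_0(u)=\frac{\prod_i\Gamma(u_i)}{\prod_b\Gamma(u(\Omega_b))},$$

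and let $F$ be the normal form of $t/m_0$. From now on $R,L,\lambda,d_\ell,s_\ell$ refer to $F$. For a fixed block, write $e_0=0$ and $u_0=-u(\Omega_b)$. Then Eq. 5 becomes

$$\sum_{i\in\Omega_b\cup\{0\}}u_iF(u+e_i)=0. \tag{9}$$

After division by $F(u)$ this is an identity of rational functions, so it holds for complex $u$.

Call $F$ *balanced* if every $d_\ell=0$. In that case $G_\ell(x)\sim x^{s_\ell}$ as $x\to+\infty$, and for integer $n$,

$$G_\ell(x+n)/G_\ell(x)=1+ns_\ell/x+O(x^{-2}). \tag{10}$$

Let $R_\infty$ be the leading homogeneous part of $R$, and let $F_\infty=R_\infty\prod\ell^{s_\ell}$. Along a generic ray $u=Nv$, the shift ratios of a balanced $F$ are $\lambda_i(1+\partial_i\log F_\infty(u)+O(N^{-2}))$.

The terms of order $N$ in Eq. 9 give $\lambda_i=1$ for all $i$. The terms of order 1, summed over the blocks, give $\sum u_i\partial_i\log F_\infty=0$. So $F_\infty$ has degree zero, and

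$$F(Nv)\to F_\infty(v) \tag{11}$$

locally uniformly outside an algebraic hypersurface.

### Preliminary Lemmas

The first lemma analyzes the part of Eq. 9 that survives at a pole.

**Lemma 9** *Let $j\in S\subseteq\Omega_b\cup\{0\}$, let $k_i=e_i-e_j$, and let $Z$ be the complex span of $\{k_i:i\in S\}$. Let $V$ be an irreducible variety invariant under translation by $Z$. Let $\rho=r\prod G_\ell(\ell)$, where all $d_\ell=0$ and neither the numerator nor the denominator of the rational function $r$ vanishes identically on $V$. Suppose that, for some constants $\kappa_i$,*

$$\sum_{i\in S}(u_i+\kappa_i)\frac{\rho(u+k_i)}{\rho(u)}=0\quad\text{on }V. \tag{12}$$

*Then $\sum_{i\in S}u_i$ is constant on $V$.*

**Proof:** The case $S=\{j\}$ is immediate. Otherwise, forms that vanish on $Z$ cancel from the ratios. Let $L'$ be the set of remaining forms.

Fix $u\in V$ where the numerator and denominator of $r$ are nonzero. Let $H$ be the leading homogeneous part of $z\mapsto r(u+z)$ on $Z$. For generic $z\in Z$ and $\tau\to\infty$, Eq. 10 gives

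$$\frac{\rho(u+\tau z+k_i)}{\rho(u+\tau z)}=1+\frac{D(k_i)}{\tau}+O(\tau^{-2}),\qquad D(k)=\frac{\partial_kH(z)}{H(z)}+\sum_{\ell\in L'}s_\ell\frac{\ell(k)}{\ell(z)}.$$

Here $\partial_k$ is the directional derivative, so $D$ is linear on $Z$. Every $z\in Z$ satisfies $\sum_{i\in S}z_i=0$ and $\sum_{i\in S}z_ik_i=z$, with the convention $z_0=-z(\Omega_b)$.

Evaluate Eq. 12 at $u+\tau z$ and let $\tau\to\infty$. By Euler's identity,

$$\sum_{i\in S}(u_i+\kappa_i)=-D(z)=-\deg H-\sum_{\ell\in L'}s_\ell.$$

Since $\deg H$ is an integer, the left side takes only countably many values on a nonempty Zariski open subset of $V$. It is therefore constant. □

A *fraction* will mean a rational function whose denominator is a product of factors $u(A)-c$. It *omits* $A$ if it can be written with no factor for that set.

Suppose $A$ and $B$ cross. Then $u(A)$ and $u(B)$ are the only nonzero forms $u(C)$ in their span, because coefficients $a,b$ would have to satisfy $a,b,a+b\in\{0,1\}$. Put $x=u(A)-c$ and $y=u(B)-c'$, and complete these to affine coordinates $(x,y,\zeta)$. Near a generic point of the flat $x=y=0$, a function with poles only on hyperplanes $u(C)=\text{const}$ has a Laurent expansion

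$$\sum_{k,l}f_{kl}(\zeta)\,x^{-k}y^{-l},$$

with $k$ and $l$ bounded above. We say it has a *joint pole* there if $f_{kl}\ne0$ for some $k,l\ge1$. This phrase will always refer to a crossing pair.

A function has no joint pole on the flat exactly when it is locally the sum of a function with poles only on $x=0$ and one with poles only on $y=0$. The next lemma makes this splitting global.

**Lemma 10** *Let $\mathcal A$ and $\mathcal B$ be families of sets such that every member of one crosses every member of the other. A fraction without joint poles is the sum of a fraction omitting all of $\mathcal A$ and a fraction omitting all of $\mathcal B$, with no new denominator factors.*

**Proof:** Write the fraction as $P/(D_1D_2D_3)$, where $D_1$ and $D_2$ collect the factors for $\mathcal A$ and $\mathcal B$. We may assume both are nonconstant, and we must show $P\in(D_1,D_2)$.

By Macaulay's unmixedness theorem, an ideal generated by two coprime polynomials has no embedded primes. It therefore suffices to check membership in the local ring of each flat $x=y=0$ contained in $D_1=D_2=0$. There $D_3$ is a unit and the ideal is $(x^k,y^l)$ for some $k,l$. The absence of a joint pole says precisely that $P\in(x^k,y^l)$. □

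**Lemma 11** *Fix a partition of the cells. Let $R$ be a fraction without joint poles, whose denominator is a product of forms $u(A)$ with each $A$ inside one part. Then $R$ is a finite sum of fractions with denominators of this kind, in each of which no two sets cross.*

**Proof:** We use induction on the number of cells, the case of no cells being trivial. Expand in partial fractions with respect to $u_1$:

$$R=\sum_{n\ge0}R_nu_1^n+\sum_{A\ni1}\sum_{n\ge1}\frac{R_{A,n}}{u(A)^n}. \tag{13}$$

The coefficients do not involve $u_1$, and they depend linearly on $R$.

The denominator of $R_n$ uses only those sets of $R$ that do not contain cell 1. Every splitting of $R$ given by Lemma 10 induces one of $R_n$. So $R_n$ has no joint poles, and the induction hypothesis applies to it.

Now fix $A\ni1$. Define the *trace* of a set $C\neq A$ to be $u(C)$ if $1\notin C$, and $u(C)-u(A)$ if $1\in C$. The denominator of $R_{A,n}$ is a product of traces of sets of $R$.

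If $C$ crosses $A$, split $R$ for the pair $A,C$. The summand omitting $A$ contributes nothing to $R_{A,n}$, and no other set has a trace proportional to that of $C$. So this trace is absent from the reduced denominator. The remaining traces are $\pm u(B)$, where $B\subseteq A\setminus\{1\}$, or $B$ is disjoint from $A$ and inside a part. Thus $R_{A,n}$ is a fraction for the finer partition in which $A\setminus\{1\}$ is a separate part.

We check that $R_{A,n}$ has no joint poles. Let $B$ and $B'$ be crossing subsets of one new part. If the trace of $C$ vanishes on $u(B)=u(B')=0$, then the indicator functions satisfy

$$1_C=a1_A+b1_B+b'1_{B'},\qquad a\in\{0,1\}.$$

On $B\cup B'$, the function $a1_A$ is a constant $\epsilon\in\{0,1\}$. The numbers $\epsilon+b$, $\epsilon+b'$ and $\epsilon+b+b'$ all lie in $\{0,1\}$, so $bb'=0$. Hence $C$ belongs to $\mathcal A=\{B,A\triangle B\}$ or to $\mathcal B=\{B',A\triangle B'\}$, and its trace is $\pm u(B)$ or $\pm u(B')$ respectively.

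Every member of $\mathcal A$ crosses every member of $\mathcal B$. The splitting of $R$ given by Lemma 10 therefore shows that $R_{A,n}$ has no joint pole on this flat.

Apply the induction hypothesis to $R_{A,n}$ with the finer partition. None of the resulting sets crosses $A$, so Eq. 13 gives the claim. □

### The General Solution

**Lemma 12** *If a balanced $F$ satisfies Eq. 9 for every block, then each $\ell\in L$ is of the form $u(A)$, and $F_\infty$ is a finite linear combination of tree kernels in $u$.*

**Proof:** There are three steps. The first two examine an extreme translate of a pole, a familiar device in hypergeometric summation [PWZ96, AP02].

*Step 1: every pole of $F$ lies on a hyperplane $u(A)=c$, with $A$ inside a block.*

Let $V=\{p=0\}$ be an irreducible hypersurface along which $F$ has a pole. Let $\Lambda$ be the group of integer vectors $k$ with $V+k=V$. For such $k$ we have $p(u+k)=p(u)$, so $V$ is invariant under $\mathbb Ck$. Hence $\mathbb Z^\Omega/\Lambda$ is torsion free and nonzero.

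Choose a real linear form $\omega$ whose integer zeros are exactly $\Lambda$. If $V$ is a level set of some $\ell\in L$, take $\omega=\ell$. Among the integer translates $V+k$ that are poles of $F$, one has the largest $\omega(k)$. Indeed, there are finitely many such translates unless $V$ is a level set of an $\ell\in L$, and the poles of $G_\ell$ have real parts bounded above. Replace $V$ by this translate.

Choose a block on which $\omega$ is not identically zero. Let $S$ be the set of indices in $\Omega_b\cup\{0\}$ that minimize $\omega(e_i)$. This is a proper subset. Fix $j\in S$, replace $u$ by $u-e_j$ in Eq. 9, and divide by $F(u)$.

For $i\notin S$ we have $\omega(k_i)>0$. So $F(u+k_i)$ has no pole along $V$, and $F(u+k_i)/F(u)$ vanishes on $V$. For $i\in S$ we have $k_i\in\Lambda$, so any power of $p$ in $R$ cancels from the ratio. What remains is Eq. 12.

By Lemma 9, $\sum_{i\in S}u_i$ is constant on $V$. This sum equals $u(S)$ if $0\notin S$, and $-u(\Omega_b\setminus S)$ otherwise. This proves Step 1.

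Each $G_\ell$ has infinitely many poles, and $R$ can cancel only finitely many of them. Therefore $L=\{u(A):A\in T_0\}$ for a family $T_0$ of subsets of blocks. Each denominator factor of $R$ gives a pole of $F$ or is cancelled by a zero of some $G_\ell$. So $R$ is a fraction whose sets lie inside blocks.

*Step 2: $F$ has no joint poles.*

Suppose it has one on $V=\{u(A)=c,\ u(B)=c'\}$. Then $A$ and $B$ lie in a common block $\Omega_b$. Only finitely many pairs in $(c,c')+\mathbb N^2$ carry a joint pole, so we may take $(c,c')$ maximal among them.

For $i\in A\cup B$, the function $F(u+e_i)$ then has no joint pole on $V$. By Eq. 9, neither has

$$\sum_{i\in S}u_iF(u+e_i),\qquad S=\{0\}\cup\big(\Omega_b\setminus(A\cup B)\big). \tag{14}$$

Among the nonzero Laurent coefficients $f_{kl}$ of $F$ with $k,l\ge1$, choose $(k,l)$ maximal in the componentwise order. Multiplying $F$ by a holomorphic function multiplies this coefficient by the restriction of that function to $V$. Hence $f_{kl}$ is a nonzero rational function on $V$ times the factors $G_\ell$ with $\ell\neq u(A),u(B)$.

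The shifts in Eq. 14 preserve $x$ and $y$. Taking the coefficient of $x^{-k}y^{-l}$ gives $\sum_{i\in S}u_if_{kl}(u+e_i)=0$ on $V$. By Lemma 9 with $j=0$, the form $u(A\cup B)$ is constant on $V$. But it is not in the span of $u(A)$ and $u(B)$. This contradiction proves Step 2.

*Step 3: construction of the trees.*

Let $B$ belong to $T_0$ or occur in the reduced denominator of $R$. Then $F$ has a pole along some hyperplane $u(B)=c'$. Suppose $A\in T_0$ crosses $B$. For all but finitely many poles $c$ of $G_{u(A)}$, near a generic point of the corresponding flat, $F$ equals a unit times $x^{-k}y^{-l}$ with $k,l\geq1$. This contradicts Step 2.

Consequently $T_0$, together with the singletons and the blocks, is a tree $T$, and no set of $R$ crosses a member of $T$. If two sets of $R$ cross, neither is in $T_0$, so $F/R$ is a unit at generic points of their flats. Thus $R$ has no joint poles.

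Expand the splittings of Lemma 10 in homogeneous parts at infinity. This shows that $R_\infty$ has such splittings too, with denominators that are products of forms $u(A)$ for sets $A$ of $R$.

To keep the final decomposition compatible with $T$, introduce a variable $\eta_C$ for each $C\in T$. Partition these variables into groups of siblings, each block forming a group by itself. Let $\sigma_M$ be the sum of the variables of the children of $M$, and substitute

$$u_i=\eta_{\Omega_b}\prod_{C\in T:\ i\in C\subsetneq\Omega_b}\frac{\eta_C}{\sigma_{\bar C}},\qquad i\in\Omega_b.$$

Every set $A$ of $R$ is the union of a collection $S$ of children of one member $M$ of $T$. So $u(A)=u(M)\eta(S)/\sigma_M$, where $u(M)$ is a ratio of products of single variables and sums over whole groups.

Thus $R_\infty$ becomes a fraction in $\eta$ whose sets lie inside groups. Two of these sets can cross only if they come from two crossing sets of $R$, and the splitting for that pair survives the substitution. The new fraction therefore has no joint poles.

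Decompose it by Lemma 11, and set $\eta_C=u(C)$, which undoes the substitution. Each summand becomes a polynomial divided by a product of forms $u(A)$, whose sets cross neither one another nor any member of $T$. Expand the polynomial in monomials and multiply by $\prod_{\ell\in L}\ell^{s_\ell}$. The result is a linear combination of tree kernels. □

### The Prior Distribution

**Proof of Theorem 2(a):** We first show that unbalanced terms are negligible. For $m_0$ we have $\delta\equiv0$, and its function $\psi$ is the maximum of $\sum v_i\log\theta_i$ over all of $\Theta$, which is at least $\Phi$. By Lemma 8, on each chamber every $F$ has either $\delta<0$, or $\delta\equiv0$ and $\psi\le0$.

In the second case, a zero of $\psi$ is a critical point. If some $d_\ell\ne0$, Eq. 8 confines the critical points to a proper algebraic set. Hence there is a nonzero polynomial $E$ such that, locally uniformly on positive $v$ with $E(v)\neq0$, each unbalanced $F(Nv)$ tends to zero and each balanced one satisfies Eq. 11.

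Choose positive integers $w_b$ such that $E(w\theta)$ does not vanish identically on $\Theta$, where $(w\theta)_i=w_b\theta_i$ for $i\in\Omega_b$. Draw $\theta$ from $\mu$, and then draw $N_b=Nw_b$ observations from each block. The frequencies $\hat\theta_i=u_i/N_b$ converge in distribution to $\mu$. The probability of a positive count vector $u$ is

$$\frac{\prod_bN_b!}{\prod_iu_i!}\,m(u)=\prod_bN_b^{\,1-|\Omega_b|}\ \prod_i\hat\theta_i^{-1}\ \frac{m(u)}{m_0(u)}.$$

The first factor on the right is the volume of a cell of the grid of frequencies. Sum against a continuous function with compact support in $\{\theta\in\Theta:E(w\theta)\neq0\}$, and pass to the limit in these Riemann sums. It follows that on this open set $\mu$ has the density

$$f(\theta)=\prod_i\theta_i^{-1}\sum_{F\text{ balanced}}F_\infty(w\theta). \tag{15}$$

By nondegeneracy, the rest of $\Theta$ has probability zero. By Lemma 12, $f$ is a finite linear combination of tree kernels. The combination is the same on all chambers, because the forms of a balanced term are positive on the whole orthant. □

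**Proof of Theorem 2(b):** There is now one term, and it is balanced by Eq. 15. Without moving any factors into $R$, write $F$ as a constant times $\prod_AG_A(u(A))$. Then $F_\infty$ is proportional to $\prod u(A)^{s_A}$, and

$$G_A(x+1)/G_A(x)=1+s_A/x+\gamma_A/x^2+O(x^{-3}).$$

Divide Eq. 9 by $F$. Its homogeneous parts of degrees $0$ and $-1$ are

$$\sum_As_A\frac{u(A\cap\Omega_b)}{u(A)}=0$$

and

$$\sum_A\gamma_A\frac{u(A\cap\Omega_b)}{u(A)^2}+\sum_{\{A,B\},\,A\neq B}s_As_B\frac{u(A\cap B\cap\Omega_b)}{u(A)u(B)}=0.$$

The first sum has no pole on $u(A)=0$, so each $A$ with $s_A\ne0$ lies inside a block. If two such sets crossed, exactly one summand of the second identity would have a joint pole on $u(A)=u(B)=0$, which is impossible.

Thus $f$ is a multiple of one tree kernel. By Lemma 1, the branch probabilities have a density proportional to $\prod\beta_C^{\alpha_C-1}$. This density is nonnegative and integrable, so every $\alpha_C$ is real and positive. □

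**Proof of Corollary 3:** The predictive probabilities $\pi_i$ satisfy $\pi_i(u)\pi_j(u+e_i)=\pi_j(u)\pi_i(u+e_j)$. The Ore–Sato theorem [AP02, Theorem 10] states that nonzero rational functions with this property are the shift ratios of a function $t$ as in Eq. 2, with unrestricted constants $a_j$. Put $t$ in the form of Eq. 6 without changing its shift ratios.

Suppose a form $\ell$ with coefficients of both signs had an integer constant. Then the order of $t$ along $\ell=n$ would not be the same for all integers $n$. Some $\pi_i$ would therefore have a zero or a pole along one of these hyperplanes. Each of them meets $\mathbb N^\Omega$, where the numerator and denominator of $\pi_i$ are nonzero, so this is impossible.

Hence $t$ is a term. It is holomorphic and nonzero at some point of $\mathbb N^\Omega$, and the relations $t(u+e_i)=\pi_i(u)t(u)$ extend this to every point. Therefore $m=t/t(0)$, and Theorem 2(a) applies. □

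### Models and Incomplete Cases

**Proof of Theorem 4:** Identify $\theta$ with the vector $(\theta(A))_{A\in\mathcal E}$, so that $m_{\mathcal E}$ is a moment function. By Lemma 8, on a dense open set of positive $v$, the function $\Phi$ locally equals one of finitely many analytic functions $\psi$.

If $\theta$ attains the maximum defining $\Phi(v)$, then $\log\theta$ is a subgradient of $\Phi$ at $v$. So on this open set the maximizer is $h(v)=\exp\nabla\psi(v)$, which is rational by Eq. 8. Finitely many maps $h$ occur. Each sends a real open set into the support, and hence maps into $\mathcal M$.

Let $p\in\Theta$ lie in the support. Choose small positive $v_A$ for $|A|>1$, and put

$$v_{\{i\}}=p_i\Big(1-\sum_{A\in\mathcal E:\ i\in A,\ |A|>1}\frac{v_A}{p(A)}\Big).$$

By strict concavity, $p$ is the unique maximizer for this $v$. By compactness, maximizers at nearby points tend to $p$. The support is thus contained in the union of the closures of the images of the maps $h$. Since $\mathcal M$ is irreducible, one $h$ has a Zariski dense image in $\mathcal M$.

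On the open set where this $h$ gives the maximizer, $v'\mapsto\sum v_A\log h_A(v')$ is largest at $v'=v$. Hence $\sum v_A\,d\log h_A(v)=0$ there, and so identically. For generic complex $v$, the point $h(v)$ is smooth and $dh$ maps onto the tangent space of $\mathcal M$. So $h(v)$ is a critical point for $v$.

Finally, consider all pairs $(\theta,v)$ in which $\theta$ is a smooth point of $\mathcal M$ with nonzero coordinates and is critical for $v$. For each $\theta$, criticality imposes $\dim\mathcal M$ independent linear conditions on $v$. The pairs therefore form an irreducible variety of dimension $|\mathcal E|$. The graph of $h$ over a Zariski open set lies in this variety and has the same dimension. Its complement has smaller dimension and so contains no pair with generic $v$. Thus $h(v)$ is the only critical point. □
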